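# Deterministic Compression Cannot Speed Up Distributed Variational Inequalities: Tight Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed methods for variational inequalities and saddle point problems compress their messages to save communication. Random unbiased compressors provably help when there are many devices, but no such guarantee is known for deterministic ones such as Top$k$. We show that none exists. Consider $M\ge4$ devices, dimension $d$, condition number $\kappa$ and relative accuracy $\varepsilon$. Every deterministic protocol sends
$$\Omega\big(Md\cdot\min\{\kappa\log(1/\varepsilon),\ d+\log(1/\varepsilon)\}\big)$$
bits on some regularized bilinear game. The bound allows arbitrary encodings, unlimited rounds, unlimited local computation and a free downlink. We match it up to a constant when $d\ge\kappa\log(1/\varepsilon)$ and, for affine problems, up to a factor $\log\kappa$ in every dimension. The matching method accepts any contractive compressors in both directions and never sends an uncompressed vector. Its rate disproves the conjectured optimality of MASHA2.

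## 1 Introduction

### 1.1 Variational inequalities on many devices

Variational inequalities (VIs) cover minimization, saddle point problems and equilibrium computation. In the distributed version, $M$ devices hold operators on $\mathbb R^d$ and seek a zero of their average. Write $\ell=\ln(1/\varepsilon)$. On a strongly monotone problem, the Extra Gradient method [2] takes $O(\kappa\ell)$ iterations, so the devices upload $O(Md\kappa\ell)$ numbers. First-order methods cannot take fewer iterations [3, 4], which makes shorter messages the natural place to look for savings.

### 1.2 Two kinds of compression

Beznosikov, Richtárik, Diskin, Ryabinin and Gasnikov [1] gave the first convergent compressed methods for VIs.

- MASHA1 uses independent unbiased compressors. With Rand$k$ and $d\ge M$, it uploads $O(d(M+\sqrt M\kappa)\ell)$ numbers in expectation.
- MASHA2 uses contractive compressors with parameter $\delta$ that shorten a message $\beta$ times. It takes $O((\beta+\delta\sqrt\beta\kappa)\ell)$ iterations. For Top$k$, where $\delta=\beta=d/k$, this bound on the traffic is worse than that of Extra Gradient.

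They conjectured that neither rate can be improved. They also asked for lower bounds, and for methods that avoid their occasional uncompressed messages.

The same contrast appears in minimization. Error feedback makes Top$k$ converge and has been refined many times [5–8]. Analyses of particular methods cannot tell us, however, whether some better deterministic scheme would gain from a large $M$.

### 1.3 What existing lower bounds cover

One line of work restricts methods to linear spans or to zero-respecting updates, and chooses an unfavourable compressor for them [9–12]. Round lower bounds for distributed saddle problems also assume a span condition [13]. These results do not exclude a better encoding.

A second line counts the bits of unrestricted protocols. Tsitsiklis and Luo [14] proved a bound of order $d\ell$ for two parties. Korhonen and Alistarh [15] extended it to many parties and left the dependence on $\kappa$ open. Bounds quadratic in $d$ are known for solving linear systems exactly and for regression with a multiplicative guarantee [16, 17]; see also [18]. None of these bounds contains the product $d\kappa$.

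The closest analogue of our result is the gap between deterministic and randomized oracle complexity for finite sums, due to Woodworth and Srebro [19]. In that model a component is accessed one point at a time. Here a device knows its entire operator and may send any function of it.

## 2 Summary of Contributions

We ask how many bits are needed to solve a distributed VI without randomness. The answer is the following.

> *Up to a constant factor, each device must send one bit per coordinate for each iteration of Extra Gradient, until the total reaches the size of a $d\times d$ matrix. This holds however many devices there are.*

The table in Appendix A lists the results.

### 2.1 A lower bound for every encoding

Theorem 4.1 treats strongly monotone and monotone problems. It covers any deterministic combination of sparsification, quantization, low-rank compression, error feedback, local steps, second-order information and adaptive client selection. The hard instances are regularized bilinear games, the form of problem used in the first experiment of [1].

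### 2.2 The role of randomness

If numbers are sent as $w$-bit words, the bound of MASHA1 lies below our lower bound by a factor of order $\min\{\sqrt M,\kappa\}/w$ in high dimension. Its gain in $M$ therefore cannot be obtained by a deterministic method.

### 2.3 Contractive and bidirectional compression

The method COG of Section 5 sends $O(\delta\kappa\ell)$ compressed vectors in each direction and no uncompressed ones. MASHA2 has the factor $\delta\sqrt\beta$ in place of $\delta$ with one-way compression, and $\delta^2\sqrt\beta$ with two-way compression. Thus its conjectured optimality fails. COG is assembled from known techniques, and its main purpose here is to show that Theorem 4.1 is tight.

## 3 Problem Formulation and Assumptions

### 3.1 Problem formulation

Device $m$ holds $F_m:\mathbb R^d\to\mathbb R^d$. The unconstrained VI asks for $z^*$ with
$$F(z^*)=0,\qquad F=\frac1M\sum_{m=1}^MF_m .$$

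**Example 3.1 (Bilinear game).** Let $z=(x,y)$ and $F_m=(\nabla_xg_m,-\nabla_yg_m)$, where
$$g_m(x,y)=x^\top H_my+c_m^\top x+\tilde c_m^\top y+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2. \tag{1}$$
Every $F_m$ is then affine and $\mu$-strongly monotone.

A *deterministic protocol* is a binary tree. At an internal node, a designated device announces one bit, which is an arbitrary function of its operator. Each leaf carries an output $\hat z$. The cost is the largest number of bits announced on an admissible input.

Everyone sees every bit, so messages from a server are free. Silence and timing carry no free information, as usual in communication complexity.

### 3.2 Assumptions

**Assumption 3.2 (Lipschitzness and scale).** Each $F_m$ is $L$-Lipschitz, $\|F_m(0)\|\le LR$, and there is a solution with $\|z^*\|\le R$.

**Assumption 3.3 (Monotonicity).** One of the following holds.

- **(SM)** $\langle F(u)-F(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$. We put $\kappa=L/\mu$ and require $\|\hat z-z^*\|\le\varepsilon R$.
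- **(M)** The same inequality holds with $\mu=0$. We require $\operatorname{Gap}(\hat z):=\max_{\|u\|\le2R}\langle F(u),\hat z-u\rangle\le\varepsilon LR^2$.
- **(NM)** $\langle F(u),u-z^*\rangle\ge0$ for all $u$. We require the mean of $\|F\|^2$ over the iterates to be at most $(\varepsilon LR)^2$.

## 4 Lower Bound: Handling Arbitrary Protocols

The inputs that lead to a given node form a product set. A common way to prove a lower bound is to show that no large product set has a common answer. That approach is not available here, because a proposed solution can be checked with about $d\log(\kappa/\varepsilon)$ bits per device. We must follow the protocol as it runs, as a resisting oracle [3] follows an iterative method.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $M\ge4$ and $d\ge2$. A deterministic protocol that solves all problems (1) satisfying Assumptions 3.2 and 3.3 has cost at least*

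- *in the strongly monotone case, for $\kappa\ge1$ and $\varepsilon\le1/8$:* $\quad c\,Md\min\{\kappa\ell,\ d+\ell\}$;
- *in the monotone case, for $\varepsilon\le1/256$:* $\quad c\,Md\min\{1/\varepsilon,\ d\}$.

The proof is in Appendix C. It has three parts.

**The factor $M$.** The adversary keeps, for each device, a set of possible matrices of large Gaussian measure. A deterministic protocol must be correct on every combination of these matrices. The possible values of their average therefore form a Minkowski average, whose measure is at least the geometric mean of the individual measures. One bit lowers this guarantee by only a factor $2^{1/M}$.

**The factor $d$.** After every $\Theta(Md)$ bits, the adversary fixes the matrices on directions about which too much has become known. This adapts the density-restoring step of lifting theorems [20, 21] from coordinates to subspaces. The step gives no control over the values that get fixed. We therefore split the devices into two groups, which take turns and compensate for each other.

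**The factor $\kappa\ell$.** The adversary can prescribe matrix-vector products only up to a constant error, while the problem is sensitive to errors of order $1/\kappa$. Skew symmetry supplies a quantity that does not depend on these errors. We show that this quantity shrinks by only a factor $1-O(1/\kappa)$ per turn, and that the solution stays undetermined while it is large.

## 5 COG: Handling Contractive Compressors

A possibly random compressor $C$ is *contractive* with parameter $\delta$ if $\mathbb E\|C(u)-u\|^2\le(1-1/\delta)\|u\|^2$. As in NEOLITHIC [9, 10], apply $C$ repeatedly to the part of $u$ not yet transmitted. The sum $\mathcal C(u)$ of $\lceil5\delta\rceil$ such messages has mean squared error at most $e^{-5}\|u\|^2$. It therefore satisfies
$$\big(\mathbb E\|\mathcal C(u)-u\|^2\big)^{1/2}\le\|u\|/10+\tau \tag{2}$$
with $\tau=0$. We allow $\tau>0$ in order to cover codes of finite length.

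We combine error feedback with compression of differences, in the spirit of EControl [7]. A *link* transmits a sequence $a^0,a^1,\dots$ by the rule
$$u^k=a^k+e^{k-1}-\hat a^{k-1},\qquad \hat a^k=\hat a^{k-1}+\mathcal C(u^k),\qquad e^k=u^k-\mathcal C(u^k). \tag{3}$$
Terms with negative indices are zero. Only $\mathcal C(u^k)$ is sent, and the receiver recovers $\hat a^k$. The outer iteration is Popov's optimistic method [23].

**Algorithm 1 (COG: Compressed Optimistic Gradient).** Set $z^0=0$ and $\gamma=1/(10L)$. For $k=0,\dots,K-1$:

1. Device $m$ feeds $F_m(z^k)$ to its link, and the server recovers $\hat a_m^k$.
2. The server feeds $\frac1M\sum_m\hat a_m^k$ to a broadcast link, and everyone recovers its output $\hat g^k$.
3. Everyone sets $z^{k+1}=z^k-\gamma(2\hat g^k-\hat g^{k-1})$.

**Theorem 5.1.** *Let Assumptions 3.2 and 3.3 hold. Put $\pi=1+1/(10\kappa)$ in case (SM) and $\pi=1$ otherwise. If all links satisfy (2) with $\tau\le LR/(100\sqrt{K\pi^K})$, then*

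- *in case (SM):* $\quad\mathbb E\|z^{K-1}-z^*\|^2\le5R^2\pi^{1-K}$;
- *in case (M):* $\quad\mathbb E\operatorname{Gap}\big(\frac1K\sum_{k<K}z^k\big)\le22LR^2/K$;
- *in case (NM):* $\quad\frac1K\sum_{k<K}\mathbb E\|F(z^k)\|^2\le500L^2R^2/K$.

The three cases need $K=O(\kappa\ell)$, $O(1/\varepsilon)$ and $O(1/\varepsilon^2)$ iterations. Each device sends $O(\delta^{\rm dev}K)$ compressed vectors, and the server sends $O(\delta^{\rm serv}K)$.

**Corollary 5.2.** *For $M$ and $\varepsilon$ as in Theorem 4.1, the optimal cost of a deterministic protocol is*

- $\Theta(Md\kappa\ell)$ *in case (SM), if $d\ge\kappa\ell$;*
- $\Theta(Md/\varepsilon)$ *in case (M), if $d\ge1/\varepsilon$;*
- *between $\Omega(Md(d+\ell))$ and $O(Md(d\log\kappa+\ell))$ for affine operators in case (SM), if $2\le d<\kappa\ell$ and $\kappa\ge2$.*

Both results are proved in Appendix D.

## 6 Conclusion

We have determined the deterministic bit complexity of strongly monotone and monotone distributed VIs whenever the dimension is at least the iteration count of Extra Gradient. In the worst case, deterministic compression can reduce a transmitted coordinate to a constant number of bits, and it can do no more.

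Theorem 4.1 does not apply to randomized protocols, so it does not decide the conjecture of [1] about MASHA1. The proof needs four devices. It also gives no matching lower bound in case (NM), or for nonlinear operators in low dimension.

# APPENDIX

## A Table of Results

The table shows the total uplink in case (SM), with $d\ge\max\{M,\kappa\ell\}$.

| Method | Compression | Total uplink |
|---|---|---|
| Extra Gradient [2] | none | $O(Md\kappa\ell)$ numbers |
| MASHA1 [1] | Rand$k$ | $O(d(M+\sqrt M\kappa)\ell)$ numbers |
| MASHA2 [1] | contractive | $O(Md(1+\delta\kappa/\sqrt\beta)\ell)$ numbers |
| COG (Theorem 5.1) | contractive | $O(Md\,\delta\kappa\ell/\beta)$ numbers |
| COG (Corollary 5.2) | deterministic rounding | $O(Md\kappa\ell)$ bits |
| Any deterministic protocol (Theorem 4.1) | arbitrary | $\Omega(Md\kappa\ell)$ bits |

## B Basic Facts

Fix an integer $n$. On any Euclidean space $V$, let $\Gamma=\Gamma_V$ be the Gaussian measure $N(0,I/n)$, and let $g\sim\Gamma$. We use four standard facts [24, 25].

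- **(F1)** By the Prékopa–Leindler inequality, nonempty Borel sets satisfy $\Gamma\big(\frac1j\sum_{i\le j}Y_i\big)\ge\prod_{i\le j}\Gamma(Y_i)^{1/j}$. The same holds for Lebesgue measure.
- **(F2)** If $\Gamma(Y)\ge e^{-an}$, then $\mathbb E\operatorname{dist}(g,Y)\le\sqrt{2a}$. This is the lower tail of Gaussian concentration for the distance function.
- **(F3)** If $\dim V\ge n/2$ and $2et^2<1$, then $\Gamma(\|g\|\le t)\le(2et^2)^{n/4}$. This follows from the Chernoff bound $\Pr(\chi_j^2\le uj)\le(eu)^{j/2}$.
- **(F4)** An $n\times n$ matrix $G$ of independent standard Gaussians has $\mathbb E\|G\|\le2\sqrt n$.

We write $P_V$ for an orthogonal projector and $V\ominus V'$ for the orthogonal complement of $V'$ in $V$. A sum of subspaces and vectors denotes their span.

## C Proof of the Lower Bound

### C.1 The hard instances

Let $M'=\lfloor M/4\rfloor$. Form two *groups* $\mathsf A$ and $\mathsf B$, each made of two *teams* of $M'$ devices. Each of these devices holds a skew-symmetric $n\times n$ matrix $X_m$ with $\|X_m\|\le6$. The remaining devices hold $X_m=0$. Put
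$$A=\frac1{M'}\sum_{m\in\mathsf A}X_m,\qquad B=\frac1{M'}\sum_{m\in\mathsf B}X_m,\qquad z^*=(\mu I+A+B)^{-1}b,$$
where $b$ is a fixed unit vector. Then $\|A\|,\|B\|\le12$ and $\|(\mu I+A+B)^{-1}\|\le1/\mu$.

**Proposition C.1.** *There are absolute constants $\nu,\mu_0>0$ with the following property. Let $\mu\le\mu_0$, and let $t_0\ge1$ be an integer with $t_0+25/\mu\le\nu n/50$. For every protocol with Borel message functions and depth at most $t_0\lfloor\nu M'n\rfloor$, some input satisfies*
$$\|z^*\|\le1.3/\sqrt\mu,\qquad \|\hat z-z^*\|\ge0.7\,(1-2\mu)^{t_0/2}/\sqrt\mu .$$

Sections C.2–C.6 prove the proposition. Note that $1/n\le\nu$, and put $\eta=35\sqrt\nu$. In these sections the constants in $O(\cdot)$ do not depend on $\nu$ or $\mu_0$, which we choose sufficiently small.

### C.2 Slices and queries

Give the skew-symmetric matrices the inner product $\frac12\operatorname{tr}(X^\top Y)$, and write $v\wedge w=vw^\top-wv^\top$. Then $\langle X,v\wedge w\rangle=v^\top Xw$. For a unit vector $w\perp V$, the map $v\mapsto v\wedge w$ is an isometry on $V$.

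For a subspace $W\subseteq\mathbb R^n$, let $\mathcal R(W)$ be the span of all $v\wedge w$ with $w\in W$. The projection of $X$ onto $\mathcal R(W)$ determines $Xw$ for every $w\in W$.

Let $S_m$ be the set of inputs of device $m$ that agree with its bits so far. Initially $\Gamma(S_m)\ge1/2$. This follows from (F4) and Markov's inequality, since $(G-G^\top)/\sqrt{2n}$ has law $\Gamma$.

A *slice* of a group consists of a *revealed space* $\mathcal R$ of skew-symmetric matrices and an offset $O_m\in\mathcal R$ for each of its devices. It imposes $X_m\in O_m+\mathcal R^\perp$. Its *score* is
$$\phi=\frac1{2M'n}\sum_m\ln\Gamma_{\mathcal R^\perp}\{X:\ O_m+X\in S_m\}\ \le\ 0 .$$
A *refinement* enlarges $\mathcal R$ and keeps the earlier constraints.

The adversary holds one slice per group, starts from $\mathcal R=0$, and only ever refines. A quantity is *known* if it is constant on the current slices. The adversary has two elementary moves.

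- **Answering a bit.** It chooses the bit that keeps at least half of the speaker's measure within the slice. The score drops by at most $1/(2M'n)$. Devices outside the groups answer according to $X_m=0$.
- **Averaging.** For any $\mathcal R'\supseteq\mathcal R$, some refinement with revealed space $\mathcal R'$ has score at least $\phi$. This is Fubini's theorem, applied to each device.

A *query* is a pair $(w,V)$, where $w\perp V$ is a unit vector and $V\wedge w\perp\mathcal R$. It refines the slice by fixing every $P_VX_mw$. We state the next lemma for $\mathsf A$; the two groups are symmetric.

**Lemma C.2.** *For each query there is a number $h\ge0$ such that the adversary can achieve either of the following for $y=P_VAw$, with new score at least $\phi+h-1/n$.*

- *Gain $\sigma\in[0,2]$: given $V_0\subseteq V$ with $\dim V_0\ge(1-\nu)n$, some unit vector $\theta\in V_0$ satisfies $\|y-\sigma\theta\|\le6\sqrt h+8\sqrt\nu$. For $\sigma=0$, no $V_0$ is needed.*
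- *Large answer: if $\dim V\ge n/2$, then $\|y\|\ge\frac12e^{-4h}$.*

**Proof.** Let $f_m(x)$ be the measure of $S_m$ after fixing $P_VX_mw=x$, divided by its measure before. Then $\int f_m\,d\Gamma_V=1$. For some $s_m\ge1$, the set $Y_m=\{2f_m\ge s_m\}$ has measure at least $s_m^{-2}$. Otherwise
$$2=\int_0^\infty\Gamma(2f_m\ge s)\,ds<1+\int_1^\infty s^{-2}ds=2 .$$
Put $h=\frac1{2M'n}\sum_m\ln s_m$. Any choice of values $x_m\in Y_m$ gives a score of at least $\phi+h-1/n$.

Let $Y^+$ and $Y^-$ be the Minkowski averages of the sets $Y_m$ over the two teams. The attainable values of $y$ include $Y^++Y^-$. By (F1),
$$\Gamma(Y^\pm)\ge e^{-4hn},\qquad\Gamma\big(\tfrac12(Y^++Y^-)\big)\ge e^{-2hn}.$$
By (F3), the ball of radius $\frac14e^{-4h}$ has measure less than $e^{-2hn}$. This gives the large answer.

For gain $\sigma$, take independent $g,g'\sim\Gamma_V$ and put $g^\pm=\frac\sigma2g\pm\sqrt{1-\sigma^2/4}\,g'$. Both vectors have law $\Gamma_V$, and their sum is $\sigma g$. By (F2), $\mathbb E\operatorname{dist}(g^\pm,Y^\pm)\le\sqrt{8h}$. If $\sigma>0$, let $\theta=P_{V_0}g/\|P_{V_0}g\|$. Then
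$$\mathbb E\|g-\theta\|\le\sqrt\nu+\mathbb E\big|\|P_{V_0}g\|^2-1\big|\le\sqrt\nu+\nu+\sqrt{2/n}<4\sqrt\nu .$$
So for some outcome, the two distances and $\sigma\|g-\theta\|$ sum to less than $6\sqrt h+8\sqrt\nu$. Choose points of $Y^\pm$ that nearly attain these distances. ∎

### C.3 Restoration

Suppose a group has revealed space $\mathcal R(W_0)$. Consider all refinements with revealed space $\mathcal R(W)$ for some $W\supseteq W_0$. To *restore* the group is to pass to one that maximizes $\phi-\nu\dim W$ to within $\nu$. This has two consequences.

- **(R1)** If restoration adds $j$ dimensions, the score rises by at least $\nu(j-1)$.
- **(R2)** Let $\phi_0$ be the score just after restoration. Any later refinement whose revealed space lies in $\mathcal R(W+w_1+\dots+w_j)$ has score at most $\phi_0+\nu(j+1)$.

To see (R2), extend the refinement by averaging and use near-maximality. Later bits only shrink the sets $S_m$, so they cannot raise the score of any slice. The initial slices also satisfy (R2), because their scores are at least $-\nu$.

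The adversary works in *turns* $t=0,1,2,\dots$, and the two groups alternate as the *active* group. A turn refines only the active group's slice and ends by restoring it. Before each turn $t\ge1$, the adversary answers the next $\lfloor\nu M'n\rfloor$ bits, or all that remain.

Between a group's restoration and its next turn, its score therefore drops by at most $\nu$. Let $h_1,h_2,\dots$ be the numbers from Lemma C.2 for the queries of that turn. By (R2),
$$h_1+\dots+h_j\le\nu(j+2)+j/n\le4\nu j\qquad\text{for every }j\ge1. \tag{4}$$
In particular, the first three queries of a turn have error at most $\eta$.

### C.4 Cancelling a residual exactly

Later queries in a turn may have large $h$. The next lemma arranges that their errors receive geometrically small weights. Its recursion is a form of Golub–Kahan bidiagonalization [22].

**Lemma C.3.** *Suppose the active group $\mathsf A$ has made three queries in this turn and has revealed space $\mathcal R(W^\circ)$. Let $U\perp W^\circ$ and $N'\supseteq W^\circ+U$, with $\dim N'+\dim U\le n/2$, and let $q\in U$. After at most $2\dim U$ more queries, all inside $\mathcal R(U)$, there is a vector $\Delta\perp N'$ such that $\|\Delta\|\le6\|q\|$ and $P_UA\Delta=q$ on the whole slice.*

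**Proof.** Start with $q_1=q$, $U_1=U$ and $V_1=(N')^\perp$. While $q_i\ne0$, do the following.

1. Put $u_i=q_i/\|q_i\|$ and query $(u_i,V_i)$ with a large answer. Write the result as $a_i\xi_i$, where $\xi_i$ is a unit vector and $a_i>0$.
2. Put $U_{i+1}=U_i\ominus u_i$ and $V_{i+1}=V_i\ominus\xi_i$. Query $(\xi_i,U_{i+1})$ with gain $0$, and call the result $e_i$.
3. Put $\Delta^{(i)}=-(\|q_i\|/a_i)\xi_i$ and $q_{i+1}=(\|q_i\|/a_i)e_i\in U_{i+1}$.

The queries are legal, because $V_i\wedge U_i$ is orthogonal to everything revealed before step $i$. The loop ends within $\dim U$ steps.

For $j<i$ we have $\langle u_j,A\xi_i\rangle=-a_j\langle\xi_j,\xi_i\rangle=0$. Hence $P_UA\xi_i=-a_iu_i+e_i$, and $P_UA\Delta^{(i)}=q_i-q_{i+1}$. So $\Delta=\sum_i\Delta^{(i)}$ satisfies $P_UA\Delta=q$.

After step $i$ the turn has used $3+2i\le5i$ queries. By (4), their numbers $h$ sum to at most $20\nu i$. Using the AM–GM inequality and concavity for the second product, we get
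$$\prod_{j\le i}a_j^{-1}\le(2e^{80\nu})^i\le3^i,\qquad\prod_{j\le i}\|e_j\|\le\big(6\sqrt{20\nu}+8\sqrt\nu\big)^i\le\eta^i .$$
Thus $\|\Delta^{(i)}\|\le3^i\eta^{i-1}\|q\|$. For $\eta\le1/6$ these bounds sum to at most $6\|q\|$. ∎

### C.5 One turn

The adversary maintains a candidate solution $z$. We state the invariant for the start of a turn in which $\mathsf A$ is active. For the other turns, exchange the names of the groups.

**Invariant.** The revealed spaces are $\mathcal R(W_A)$ and $\mathcal R(W_B)$, with $W_A\subseteq W_B$. The candidate satisfies $z,b\in W_B$ and $\langle z,b\rangle=1$. Put $Q=P_{W_A^\perp}$ and $p=Qz$. There is a fixed vector $r\perp W_A$ such that, on the slices,
$$\rho:=b-(\mu I+A+B)z=r-QAp, \tag{5}$$
and
$$E:=1-\mu\|z\|^2>0,\qquad\|p\|\le2\sqrt E,\qquad\|r\|\le2\sqrt E. \tag{6}$$

Take the inner product of (5) with $z$. Skew symmetry gives
$$\langle p,r\rangle=E. \tag{7}$$

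In turn $0$, group $\mathsf B$ queries $(b,b^\perp)$ with gain $0$ and is restored. The invariant then holds with $W_A=0$, $z=p=b$, $r=(1-\mu)b-Bb$ and $E=1-\mu$.

**Lemma C.4.** *Suppose the invariant holds and $D=\dim W_B$ satisfies $4D+9\le\nu n$. Let $\zeta$ be any vector. With at most $2D+3$ queries, one turn establishes the invariant with the groups exchanged and a new candidate $z'=z+\Delta$, where*
$$\Delta\perp W_B+\zeta,\qquad E/2\le\|\Delta\|^2\le2E,\qquad E'=E-\mu\|\Delta\|^2 .$$
*Before restoration, the new subspace of $\mathsf A$ has dimension at most $D+5$ and contains $W_B+\rho$.*

**Proof.** Put $w=r/\|r\|$ and $\sigma=\|r\|/\sqrt E$. By (6) and (7), $\sigma\in[1/2,2]$. Choose a unit vector $w'\perp W_A+w$ such that the plane $T=\operatorname{span}(w,w')$ contains $p$. Then
$$p=(\sqrt E/\sigma)\,w+\alpha w',\qquad|\alpha|\le2\sqrt E .$$
The subspace $N=W_B+AW_A+BW_B+T+\zeta$ is known and has dimension at most $3D+3$.

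*Step 1: answer on $T$.* Query $(w,(W_A+w)^\perp)$ with gain $\sigma$ and $V_0=N^\perp$. Call the resulting unit vector $\theta$. Then query $(w',(W_A+T)^\perp)$ with gain $1/2$ and $V_0=(N+\theta)^\perp$, obtaining $\theta'$.

Since $\theta\perp w'$, we have $\langle w,Aw'\rangle=-\langle Aw,w'\rangle=O(\eta)$. Therefore
$$QAw=\sigma\theta+O(\eta),\qquad QAw'=\tfrac12\theta'+O(\eta).$$
The residual is now known, and
$$\rho=\sigma\sqrt E\,w-\sqrt E\,\theta-\tfrac\alpha2\theta'+O(\eta\sqrt E).$$

*Step 2: cancel the residual on $T$.* By skew symmetry, the map $P_TA$ is known, with
$$P_TA\theta=-\sigma w+O(\eta),\qquad P_TA\theta'=-\tfrac12w'+O(\eta).$$
It maps $\operatorname{span}(\theta,\theta')$ onto $T$ with an inverse of norm $O(1)$. So there is $\Delta_1$ in this span with
$$P_TA\Delta_1=P_T\rho,\qquad\Delta_1=-\sqrt E\,\theta+O(\eta\sqrt E).$$
Put $W^\circ=W_A+T+\Delta_1$ and query $(\Delta_1/\|\Delta_1\|,(W^\circ)^\perp)$ with gain $0$. The revealed space is now $\mathcal R(W^\circ)$.

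The vector $A\Delta_1$ is orthogonal to $\Delta_1$. It is also orthogonal to $W_A$, because $\Delta_1\perp AW_A$. Hence $r_1=\rho-A\Delta_1$ is known and satisfies
$$r_1\perp W_A+T,\qquad r_1=-\sqrt E\,\theta-\tfrac\alpha2\theta'+O(\eta\sqrt E). \tag{8}$$

*Step 3: cancel the residual on the rest of $W_B$.* Let $U=(W_B+T)\ominus(W_A+T)$. It is orthogonal to $W^\circ$, $\theta$ and $\theta'$. By (8), $q=P_Ur_1=O(\eta\sqrt E)$.

Apply Lemma C.3 with $N'=N+\Delta_1+AW^\circ$. Here $\dim N'\le3D+7$ and $\dim U\le D$. We obtain $\Delta_2\perp N'$ with $P_UA\Delta_2=q$ and $\|\Delta_2\|=O(\eta\sqrt E)$. Since $\Delta_2\perp AW^\circ$, we also have $A\Delta_2\perp W^\circ$. Consequently
$$r_1-A\Delta_2\perp W_B+T. \tag{9}$$

*Step 4: hand over.* By averaging, extend the revealed space of $\mathsf A$ to $\mathcal R(W_B+T+\Delta_1+\Delta_2+\rho)$. This space contains everything revealed for $\mathsf A$ so far. Then restore $\mathsf A$. Put
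$$\Delta=\Delta_1+\Delta_2,\qquad z'=z+\Delta,\qquad r'=r_1-A\Delta_2-\mu\Delta,\qquad Q'=P_{W_B^\perp}.$$
The vector $r'$ is known. Since $\Delta\perp N$, we have $\langle z',b\rangle=1$, $p'=Q'z'=\Delta$ and $B\Delta=Q'B\Delta$. By (9), $r'\perp W_B$. Therefore
$$b-(\mu I+A+B)z'=r'-Q'Bp',$$
which is (5) with the groups exchanged.

It remains to check (6). Since $\Delta\perp z$, we have $E'=E-\mu\|\Delta\|^2$. Also $\|\Delta\|=(1+O(\eta))\sqrt E$. By (8) and $\|A\|\le12$,
$$\|r'\|\le\sqrt{E+\alpha^2/4}+O(\eta+\mu)\sqrt E\le\big(\sqrt2+O(\eta+\mu)\big)\sqrt E .$$
We may use $\|A\|\le12$ here because the score is finite, so the slice contains an admissible input. For small $\nu$ and $\mu_0$, these estimates give (6) and $E/2\le\|\Delta\|^2\le2E$. ∎

### C.6 Proof of Proposition C.1

**Dimensions.** We show by induction that every turn $t\le\nu n/50$ can be carried out. The two scores initially sum to at least $-2\nu$, and their sum is never positive. Each earlier turn lost at most $\nu/2$ to the bits before it and at most $(2D+3)/n\le\nu$ to its queries.

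By (R1), the restorations in turns $0,\dots,t-1$ have therefore added at most $3t+2$ dimensions. The other steps have added at most $5t$. So $D\le10t$ at the start of turn $t\ge1$, and $4D+9\le\nu n$, as required.

**The final input.** Let $z_t,E_t,\rho_t$ be the values at the start of turn $t$. The protocol has reached a leaf by the start of turn $t_0$. From then on, use its output $\hat z$ as the vector $\zeta$. Put
$$t_1=t_0+\lceil20/\mu\rceil,\qquad J=\lceil1/\mu\rceil,$$
and continue through turn $t_1+2J-2$.

The final scores are finite, so we can choose each $X_m$ in $S_m$ and in its slice. On this input the protocol outputs $\hat z$, and all the identities above hold. Lemma C.4 gives
$$E_{t_0}\ge(1-2\mu)^{t_0},\qquad E_{t_1}\le(1-\mu/2)^{20/\mu}E_{t_0}\le10^{-4}E_{t_0}.$$

**Locating the solution.** By (5) and (6), $\|\rho_t\|\le26\sqrt{E_t}$. The residual $\rho_t$ belongs to the subspace created in turn $t$, and every $\rho_s$ with $s\ge t+2$ is orthogonal to that subspace. So the residuals $\rho_{t_1+2i}$ are mutually orthogonal. The average $\bar z=\frac1J\sum_{i=0}^{J-1}z_{t_1+2i}$ therefore has residual at most $26\sqrt{E_{t_1}/J}$, and
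$$\|\bar z-z^*\|\le26\sqrt{E_{t_1}/\mu}\le0.26\sqrt{E_{t_0}/\mu}. \tag{10}$$
Each candidate has norm at most $1/\sqrt\mu$ by (6). Hence $\|z^*\|\le1.26/\sqrt\mu$.

**The error.** Let $v=z_{t_1}-z_{t_0}$. It is orthogonal to $z_{t_0}$, to $\hat z$, and to all increments made from turn $t_1$ on. So $\langle\bar z-\hat z,v\rangle=\|v\|^2$, and
$$\|\bar z-\hat z\|\ge\|v\|=\sqrt{(E_{t_0}-E_{t_1})/\mu}\ge0.99\sqrt{E_{t_0}/\mu}.$$
Together with (10), this proves the proposition. ∎

### C.7 Proof of Theorem 4.1

Take a protocol of cost $\mathcal B$ and cut its tree at depth $\mathcal B$. We may rescale $L$ and $R$ freely.

**Strongly monotone case: the term $Md\ell$.** This part is a volume argument in the style of [14, 15]. Let $F_m(z)=\mu(z-b_m)$, where $b_m$ lies in the ball of radius $R$. Before running the protocol, round $b_m$ towards zero to a grid, moving it by at most $\varepsilon R$. All message functions then become Borel.

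Always answer with the bit that keeps more volume. At the resulting leaf, the relative volumes of the sets $S_m$ have product at least $2^{-\mathcal B}$. Their Minkowski average lies within $2\varepsilon R$ of the output. By (F1), $2^{-\mathcal B/M}\le(2\varepsilon)^d$, so $\mathcal B=\Omega(Md\ell)$.

**Strongly monotone case: the main term.** Let
$$n=\lfloor d/2\rfloor,\qquad\mu=\max\{44/\kappa,\ 2500/(\nu n)\}.$$
If $\mu>\mu_0$, then $\kappa$ or $d$ is bounded by a constant, and the previous bound suffices. Otherwise put
$$t_0=\big\lfloor\min\{\ell/(6\mu),\ \nu n/100\}\big\rfloor\ge1 .$$
These values satisfy the hypotheses of Proposition C.1. Give device $m$ the function
$$g_m(x,y)=\frac M{M'}x^\top X_my-b^\top x+b^\top y+\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2,$$
with one uncoupled extra coordinate if $d$ is odd. The saddle point of the average is $(z^*,z^*)$, with $z^*$ as in Section C.1.

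Again round the entries of $X_m$ towards zero to a grid, which makes the message functions Borel. For a fine enough grid, the rounded matrices have norm at most $6.1$, and $z^*$ moves by at most $0.01(1-2\mu)^{t_0/2}/\sqrt\mu$.

Suppose $\mathcal B\le t_0\lfloor\nu M'n\rfloor$, and apply Proposition C.1 to the $x$-part of the output. Since $M/M'\le7$, the resulting rounded instance satisfies Assumption 3.2 with $L=44$ and $R=2/\sqrt\mu$. Its condition number is at most $\kappa$. The error on it is at least
$$\tfrac13(1-2\mu)^{t_0/2}R\ \ge\ \tfrac13e^{-2\mu t_0}R\ \ge\ \tfrac13\varepsilon^{1/3}R\ >\ \varepsilon R,$$
which is a contradiction. Hence $\mathcal B>t_0\lfloor\nu M'n\rfloor=\Omega(Md\min\{\kappa\ell,d\})$. The claim follows because $\min\{\kappa\ell,d+\ell\}\le\min\{\kappa\ell,d\}+\ell$.

**Monotone case.** Restrict the protocol to $\mu$-strongly monotone instances with $\mu=256\varepsilon L$. Suppose $\|\hat z-z^*\|>R/8$. Let $u$ be the point of the segment $[z^*,\hat z]$ at distance $R/16$ from $z^*$. Then $\hat z-u=\lambda(u-z^*)$ with $\lambda>1$, so
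$$\operatorname{Gap}(\hat z)\ge\lambda\mu\|u-z^*\|^2>\varepsilon LR^2 .$$
A correct protocol thus solves case (SM) with $\kappa=1/(256\varepsilon)$ and accuracy $1/8$. The first part of the theorem gives the bound. ∎

## D Proofs for COG

### D.1 Proof of Theorem 5.1

For a sequence $a$, put $|a|^2=\mathbb E\sum_{k<K}\pi^k\|a^k\|^2$ and $\nabla a^k=a^k-a^{k-1}$. Since $\pi\le1.1$, a shift by one index multiplies $|\cdot|$ by at most $1.05$, and a shift by two indices by at most $1.1$. Let $\bar\tau=LR/100$.

**One link.** From (3),
$$u^k=\nabla a^k+2e^{k-1}-e^{k-2},\qquad\nabla\hat a^k=u^k-e^k .$$
So $|u|\le|\nabla a|+3.2|e|$, while (2) gives $|e|\le|u|/10+\bar\tau$. Hence
$$|u|\le1.5|\nabla a|+5\bar\tau,\qquad|e|\le0.15|\nabla a|+1.5\bar\tau,\qquad|\nabla\hat a|\le1.65|\nabla a|+6.5\bar\tau. \tag{11}$$

**Both directions.** Put $a_m^k=F_m(z^k)$, $g^k=F(z^k)$ and $G=\frac1M\sum_m|\nabla a_m|$. By Assumption 3.2, $G\le L(R+|\nabla z|)$.

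The accumulated error $\mathcal E^k=\sum_{i\le k}(g^i-\hat g^i)$ is the mean of the device errors plus the server error. Applying (11) to both kinds of link gives $|\mathcal E|\le0.4G+4\bar\tau$.

Let $v^k=-\gamma\sum_{i<k}g^i$. Let $\Phi$ and $\Psi$ be the norms $|\cdot|$ of the sequences $z^k-v^{k+1}$ and $z^k-v^k$. The update rule gives
$$z^k-v^{k+1}=\gamma(\nabla g^k+2\mathcal E^{k-1}-\mathcal E^{k-2}),\qquad\nabla z^k=(z^k-v^k)-(z^{k-1}-v^k).$$
Therefore $|\nabla z|\le\Psi+1.05\Phi$ and
$$\Phi\le\gamma(2.28G+12.8\bar\tau)\le\tfrac14(R+\Psi+\Phi).$$
It follows that
$$\Phi^2\le\tfrac14(R^2+\Psi^2). \tag{12}$$
For every $x$ we also have the identity
$$\|v^{k+1}-x\|^2=\|v^k-x\|^2-2\gamma\langle g^k,z^k-x\rangle+\|z^k-v^{k+1}\|^2-\|z^k-v^k\|^2. \tag{13}$$

**Strongly monotone case.** Take $x=z^*$ and use
$$2\langle g^k,z^k-z^*\rangle\ge\mu\|v^k-z^*\|^2-2\mu\|z^k-v^k\|^2 .$$
Note that $\gamma\mu\le0.1$ and $1-\gamma\mu\le1/\pi$. Multiply (13) by $\pi^k$, sum, and apply (12):
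$$\pi^{K-1}\mathbb E\|v^K-z^*\|^2\le R^2+\Phi^2-0.8\Psi^2\le1.25R^2-0.55\Psi^2 .$$
So $\Psi^2\le3R^2$ and $\Phi^2\le R^2$. Since $\pi^{K-1}\mathbb E\|z^{K-1}-v^K\|^2\le\Phi^2$, the claim follows.

**Monotone case.** Sum (13), use $\langle g^k,z^k-x\rangle\ge\langle F(x),z^k-x\rangle$, and maximize over $\|x\|\le2R$. The expected gap is at most
$$\frac{4R^2+\Phi^2-\Psi^2}{2\gamma K}\le\frac{22LR^2}K .$$

**Non-monotone case.** Summing (13) with $x=z^*$ gives $\Psi^2\le R^2+\Phi^2$. By (12), $\Psi^2\le\frac53R^2$ and $\Phi^2\le\frac23R^2$. Since $\gamma g^k=v^k-v^{k+1}$, we get $\gamma^2|g|^2\le(\Phi+\Psi)^2\le5R^2$. ∎

### D.2 Proof of Corollary 5.2

The lower bounds are those of Theorem 4.1.

**High dimension.** Let $\tau=LR/(100\sqrt{K\pi^K})$, and use the following deterministic compressor. If $\|u\|\le\tau$, send zero. Otherwise let $j\ge1$ be the least integer with $\|u\|\le2^j\tau$, and round each coordinate to the nearest multiple of $2^j\tau/(10\sqrt d)$. The error is at most $2^j\tau/20\le\|u\|/10$, so (2) holds.

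The resulting integers have absolute values summing to at most $11d$. Writing them and $j$ in unary, with signs, takes $O(d+j)$ bits.

In Section D.1 we found $\Phi,\Psi=O(R)$; case (M) is included because it implies (NM). By (11), every compressed vector then has norm $O(LR)$, so $j=O(1+\log(K\pi^K))$. This is $O(d)$ in the first two regimes of the corollary. Thus COG sends $O(MdK)$ bits, even if every copy of the broadcast is charged.

**Affine operators in low dimension.** Let $J_m$ be the matrix of $F_m$. Each device sends a point of a net of the operator-norm ball of radius $L$ that lies within $\mu/(8\kappa)$ of $J_m$. This takes $O(d^2\log\kappa)$ bits. The average $\tilde J$ of these points satisfies $\|\tilde J^{-1}\|\le2/\mu$.

Now use iterative refinement, starting from $z=0$ and $r=R$. Given $\|z-z^*\|\le r$, each device sends $F_m(z)$ to accuracy $\mu r/(8\kappa)$. Let $\tilde F$ be the average of these values. Then $z-\tilde J^{-1}\tilde F$ is within $r/(2\kappa)$ of $z^*$.

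At each step, $F_m(z)$ lies within $O(\kappa Lr)$ of the value sent before, or of zero at the first step. So a step costs $O(d\log\kappa)$ bits per device, and $\lceil\ell/\ln(2\kappa)\rceil$ steps suffice. The total is $O(Md(d\log\kappa+\ell))$. ∎
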